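# Beyond Known Heterogeneity: Minimax Limits of Per-Unit Payments in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Lin, Zhang, Yang and Luo steer federated unlearning with per-unit prices computed from the clients' kernel mean embeddings. Their analysis treats these embeddings as known. We ask how well such prices can work when the server sees only $n$ samples from each of $N\ge3$ equally weighted clients. The server posts prices once and can afford, in expectation, a fixed fraction $\rho<1$ of full participation.

For a Gaussian kernel of fixed bandwidth on Euclidean space, the minimax unlearning error is $\Theta(1/(N+\sqrt n))$, although an informed server can make it arbitrarily small. As $N\to\infty$, a lottery that ignores the data is minimax optimal, including the leading constant, if and only if $n=o(N^2)$. For label distributions on $r\ge4$ classes, the rate is $\Theta\big(\min\{r,N\}/(N(N+\sqrt n))\big)$, provided $n\ge N$ and every client is at least a small constant distance from the average. The upper bounds, and hence the optimality statements, assume that costs are high enough to keep unpaid clients out. The lower bounds hold for all costs and every equilibrium selection.

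## 1 Introduction

In federated unlearning (FU), some clients withdraw their data, and the others help produce a model close to the one that retraining would give. This work is costly, so the server must pay for it. Shao et al. [1] observed that a client also has a motive of its own: participating pulls the model toward its distribution. They measure this motive with kernel mean embeddings (KMEs) and set a price for each client accordingly.

Their theory uses exact embeddings, while their implementation uses empirical ones. The difference matters for two reasons.

1. *Exact embeddings are hard to obtain.* Under the Gaussian kernel, an exact embedding determines the client's entire distribution.

2. *Partial participation requires exact indifference.* Payments and costs are linear. A small pricing error between two similar clients can therefore move all the work from one to the other.

This raises a first question.

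***RQ1:** How small can any rule make the unlearning error if it sets per-unit prices from samples?*

The server also has an option that needs no measurements: draw a random subset of clients and pay their costs. This raises a second question.

***RQ2:** How much data is needed before heterogeneity-aware prices improve on this lottery, and which prices are then optimal?*

We answer both for $N\ge3$ equally weighted clients, $n$ samples per client, a single round of prices, and expected participation at most a fixed $\rho<1$. All upper bounds use the cost condition (C) of Section 3.2.

- *We determine the minimax rate.* For a fixed Gaussian kernel on Euclidean space it is $\Theta(1/(N+\sqrt n))$ (Theorems 4.2 and 5.4). For fixed $N$ this is $n^{-1/2}$, whereas the same samples estimate the target embedding with squared error at most $1/(Nn)$.

- *We determine when measuring heterogeneity helps in the worst case.* For the same kernel, the minimax error is asymptotic to the lottery's guarantee $(1-\rho)/(\rho N)$ as $N\to\infty$ if and only if $n=o(N^2)$ (Theorems 4.4 and 5.4).

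- *We determine the effect of dimension.* With $r\ge4$ labels, $n\ge N$, and clients separated from their average, the rate is multiplied by $\min\{r,N\}/N$ (Theorem 5.6). It is attained by rules in which only $O(r)$ clients can participate partially.

The lower bounds cover every algorithm for setting these prices, whatever its running time. All proofs are in Appendices A–H.

## 2 Related Work & Preliminaries

### 2.1 Related Work

The game and its first-order conditions are due to Shao et al. [1]. We do not use their uniqueness theorem, since our bounds cover all equilibria. Other work on unlearning studies incentives around data revocation [2], ascending quotations that require no user profiles [3], and the selection of retained clients [4]. Procaccia, Shao and Shapira [5] prove computational hardness for a fully informed planner in a different federated model. We know of no earlier statistical lower bound for the game of [1].

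The closest economic idea is Weitzman's [6]: when marginal costs are nearly flat, small errors in prices cause large errors in quantities. In our setting the curvature of a client's problem comes from the geometry of the data, and the rate is set by the least favorable geometry. Hsu et al. [7] study indifference and generalization for Walrasian prices, and Zhu et al. [8] study the sample complexity of online contract design. The tendency of distant agents to participate while central ones abstain appears in Osborne, Rosenthal and Turner [9].

Our lower bounds use the standard reduction to estimation [10]. Estimation of a single KME is studied in [11]. Our rounding procedure is the flight phase of the cube method of Deville and Tillé [12]. Representative sampling of non-strategic federated clients is studied in [13].

### 2.2 Preliminaries

Let $k$ be a kernel with $0\le k\le1$, feature map $\phi$ and Hilbert space $\mathcal H$. The embedding of a distribution $P$ is $\mathbb E_{z\sim P}\phi(z)$. Embeddings have norm at most 1 and nonnegative inner products, so their squared distances are at most 2.

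**Definition 2.1 (Rich Kernel).** A kernel is *$r$-rich* if, for every $\zeta>0$, some $r$ points have a Gram matrix within $\zeta$ of the identity in operator norm.

A Gaussian kernel of fixed bandwidth on Euclidean space is $r$-rich for every $r$, as distant points show. The *label kernel* $k(z,z')=\mathbf 1\{z=z'\}$ on $r$ classes is $r$-rich and has $\dim\mathcal H=r$.

An *instance* consists of the distributions $P_1,\dots,P_N$ on which the remaining clients evaluate the model. Write $\mu_i$ for their embeddings, and set
$$\mu_{\mathcal N}=\frac1N\sum_i\mu_i,\qquad a_i=\mu_i-\mu_{\mathcal N},\qquad D_i=\|a_i\|^2 .$$
The instance is *$\eta$-separated* if $\|a_i\|\ge\eta$ for all $i$. Hats denote the same quantities computed from empirical distributions.

## 3 System Model and Problem Formulation

### 3.1 Utilities and Strategies of Players

Client $i$ chooses a participation level $x_i\in[0,1]$. For $x\ne0$ define
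$$X=\sum_i x_i,\qquad s=\frac XN,\qquad w_i=\frac{x_i}{s},\qquad \mu(x)=\frac1N\sum_i w_i\mu_i .$$
We call $s$ the *workload*. As in [1], given a price $p_i\ge0$, a cost $c_i$ and a weight $\lambda>0$, the client's utility is
$$U_i=(p_i-c_i)x_i-\lambda d_i(x),\qquad d_i(x)=\|\mu(x)-\mu_i\|^2 .$$
The *unlearning error* is
$$V(x)=\|\mu(x)-\mu_{\mathcal N}\|^2 .$$
In [1] these squared distances serve as bounds on changes in loss. For the task of estimating $\mathbb E\phi(z)$ under squared loss they are exact, up to additive constants in the utilities. Our lower bounds therefore also apply to the true losses of that task.

The model is undefined at $x=0$, so we exclude that profile both as an equilibrium and as a deviation. We describe prices by
$$\theta_i=\frac{N(c_i-p_i)}{2\lambda}.$$

**Lemma 3.1 (Equilibrium Conditions).** *A profile $x\neq0$ is a Nash equilibrium if and only if, for every $i$,*
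$$d_i(x)>s\theta_i\ \Rightarrow\ x_i=1,\qquad d_i(x)<s\theta_i\ \Rightarrow\ x_i=0. \tag{1}$$
*If the embeddings are not all equal, an equilibrium exists for every price vector.*

### 3.2 Two-Stage Decision Framework

The server knows $k$, $\lambda$ and the costs. It receives $n$ independent samples from each $P_i$. A *pricing rule* maps these samples, possibly at random, to prices. The clients then play an equilibrium of the true game.

**Definition 3.2 (Minimax Error).** Fix $\rho\in(0,1)$. A rule is *admissible* if $\mathbb E\sup_x s\le\rho$ on every instance, where $x$ ranges over equilibria. Set
$$R(N,n)=\inf_{\text{admissible rules}}\ \sup_{\text{instances}}\ \mathbb E\sup_x V(x).$$
Define $R_\eta(N,n)\le R(N,n)$ in the same way using only $\eta$-separated instances. An empty supremum is 0.

**Remark 3.3 (Workload and Budget).** Let $c_i=\gamma/N$, so that full participation costs $\gamma$. By (1), every participant has $p_i\ge c_i-2\lambda d_i(x)/X$. Since $\sum_i x_id_i(x)/X\le1$, the total payment is at least $\gamma s-2\lambda$. An expected budget $B<\gamma-2\lambda$ thus forces $\mathbb Es\le(B+2\lambda)/\gamma<1$, so our lower bounds apply to the budgeted problem of [1]. Conversely, our rules never price more than an arbitrarily small amount above cost. Their expected payment is at most $\rho\gamma$ plus an arbitrarily small amount.

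Our upper bounds assume
$$c_i\ge \frac{16\lambda}{\rho N}\quad\text{for all } i. \tag{C}$$
Under (C), every $\theta_i\le8/\rho$ corresponds to a nonnegative price. By (1), an unpaid client stays out whenever $s>\rho/4$. A client paid above cost always participates fully.

## 4 Quantifying the Cost of Estimated Heterogeneity

If two clients both participate partially, the ratio of their net costs must equal the ratio of their marginal benefits. We construct instances in which that ratio encodes a parameter that the samples do not reveal.

### 4.1 A Hard Family of Federations

Take integers $\ell\ge2$ and $\beta N\ge1$ with $\ell+\beta N\le N$. Take $\sigma\in(0,1)$ and $0<\delta\le(1-\sigma)/2$. Choose $\ell+2$ points whose Gram matrix is within $\zeta$ of the identity, and denote their point masses by $e_+,e_-,e_1,\dots,e_\ell$. Put $v=e_+-e_-$.

- Each client $i\le\ell$ has
$$P_i=P_i^0+\delta\omega_i v,\qquad P_i^0=\sigma e_i+\tfrac{1-\sigma}2(e_++e_-),$$
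where the $\omega_i$ are independent and uniform on $[-1,1]$.
- Another $\beta N$ clients have distribution $e_-$.
- Any other clients have distribution $(e_++e_-)/2$.

Given $T>0$, call a client $i\le\ell$ *marginal* if $0<x_i<1$ and $w_i\le T$. Given $\varepsilon\in(0,1]$, let $E_{ij}$ be the event that some equilibrium has $V\le\varepsilon^2$ and makes both $i$ and $j$ marginal.

**Lemma 4.1 (Marginal Pairs Are Unlikely).** *Suppose $\delta\le\varepsilon$, $T\sigma^2\le\varepsilon N\delta$ and $\zeta\le\varepsilon\delta$. For every pricing rule and all distinct $i,j\le\ell$,*
$$\Pr(E_{ij})\le\pi:=\frac{C\varepsilon}{\beta^2}+\delta\sqrt{\frac{2n}{1-\sigma}},$$
*where $C$ is an absolute constant.*

### 4.2 Lower Bounds for Every Pricing Rule

In the next two theorems, the equilibrium may be selected in any way, even with knowledge of the true distributions.

**Theorem 4.2 (Slow Rate).** *Let $k$ be $r$-rich with $r\ge4$, and let $N\ge3$ and $n\ge1$. Suppose a pricing rule and an equilibrium selection satisfy $\mathbb Es\le\rho$ on every $\frac1{10}$-separated instance. Then on some such instance*
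$$\mathbb EV\ge c\,(1-\rho)^6\,\frac{\min\{r,N\}}{N(N+\sqrt n)},$$
*where $c>0$ is an absolute constant.*

**Remark 4.3 (Other Kernels).** The bound for $r=4$ holds for every kernel with four affinely independent features, with $c$ and the separation depending on the kernel. Indeed, four mixtures of these features form a small regular simplex, and they can replace the four point masses. All squared distances are then multiplied by one constant, which can be absorbed into $\theta$. Mixing can only decrease total variation distances. In particular, the $n^{-1/2}$ barrier for fixed $N$ persists for the Gaussian kernel on a bounded interval.

For large federations we can identify the leading constant.

**Theorem 4.4 (Lottery Barrier).** *Let $k$ be $r$-rich for every $r$. Fix $\rho\in(0,1)$, and let $N\to\infty$ with $n=o(N^2)$. Any pricing rules and equilibrium selections with $\mathbb Es\le\rho$ on every instance satisfy*
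$$\sup_{\text{instances}}\mathbb EV\ge(1-o(1))\,\frac{1-\rho}{\rho N}.$$

## 5 Optimal Payments in FU

We now give rules that match these bounds at every equilibrium. Condition (C) is assumed throughout this section.

### 5.1 Dimension-Free Rules

The following inequality compares an equilibrium with a test profile.

**Lemma 5.1 (Comparison).** *Suppose $\theta_i=b_i/s_*$ for all $i$ in a set $M$, where $s_*>0$. Let $x$ be an equilibrium and put $t=s/s_*$. Let $x'\in[0,1]^N$ agree with $x$ outside $M$, and put $X'=\sum_i x_i'$. Then*
$$(X+X')V+(t-1)\sum_{i\in M}(x_i-x_i')b_i\ \le\ \sum_{i\in M}(x_i-x_i')(D_i-b_i)+2\sqrt V\,\Big\|\sum_i x_i'a_i\Big\|. \tag{2}$$

The equilibrium workload is not known in advance, so $t-1$ can have either sign. We use one test profile for each sign, chosen to make the second term on the left nonnegative.

Let $\tau=1-\frac1N\sum_i\|\mu_i\|^2\in[0,1]$. This quantity bounds the average variance within a client.

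**Proposition 5.2 (Lottery).** *Let $m$ be an integer with $\rho N/4<m\le\rho N$. Pay $m$ uniformly chosen clients slightly above cost, and pay the others nothing. The equilibrium is unique, its workload is $m/N$, and*
$$\mathbb EV\le(1-\tau)\Big(\frac1m-\frac1N\Big).$$

**Proposition 5.3 (Cushioned Prices).** *Fix $\tau_0\in(0,1]$ and set*
$$\kappa=\min\Big\{\frac6\rho\sqrt{\frac{\tau_0}n},\,2\Big\},\qquad \theta_i=\frac{2(\hat D_i+\kappa)}\rho .$$
*On every instance with $\tau\le\tau_0$,*
$$\mathbb E\sup_x s\le\rho,\qquad \mathbb E\sup_x V\le\frac{18}{\rho^2}\sqrt{\frac{\tau_0}n}.$$

With the true $D_i$ and a sufficiently small $\kappa>0$, the same proof shows that an informed server can make $V$ arbitrarily small.

**Theorem 5.4 (Minimax Rate and Sharp Threshold).** *Fix $\rho\in(0,1)$ and assume (C). Every kernel with $0\le k\le1$ satisfies $R(N,n)=O_\rho(1/(N+\sqrt n))$. If $k$ is $r$-rich for every $r$, then for all $N\ge3$ and $n\ge1$,*
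$$R(N,n)=\Theta_\rho\Big(\frac1{N+\sqrt n}\Big).$$
*For such a kernel, along any sequence with $N\to\infty$,*
$$N\,R(N,n)\to\frac{1-\rho}\rho\quad\Longleftrightarrow\quad \frac n{N^2}\to0 .$$

### 5.2 Rules for Finite-Dimensional Heterogeneity

In low dimension, the server can balance most clients against one another using only full participation or none.

**Lemma 5.5 (Balanced Rounding, after [12]).** *Let $f_1,\dots,f_N$ lie in a space of dimension at most $q$, and let $y\in[0,1]^N$. There is a random $y'\in[0,1]^N$ that has at most $q$ fractional coordinates, keeps the integral coordinates of $y$, and satisfies $\sum_i y_i'f_i=\sum_i y_if_i$. For all fixed $z_1,\dots,z_N\in\mathcal H$,*
$$\mathbb E\Big\|\sum_i(y_i'-y_i)z_i\Big\|^2\le(q+1)\sum_i\|z_i\|^2 .$$

**Theorem 5.6 (Finite Dimension).** *Assume (C) and $\dim\mathcal H\le r$. Then*
$$R(N,n)=O_\rho\Big(\frac rN\Big(\frac1N+\frac1n\Big)\Big). \tag{3}$$
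*If $n\ge N^2$ and $0<\eta\le1$, then*
$$R_\eta(N,n)=O_{\rho,\eta}\Big(\frac r{N\sqrt n}\Big). \tag{4}$$
*Consequently, for the label kernel on $r\ge4$ classes, $n\ge N\ge3$ and $0<\eta\le\frac1{10}$,*
$$R_\eta(N,n)=\Theta_{\rho,\eta}\Big(\frac{\min\{r,N\}}{N(N+\sqrt n)}\Big).$$

The transition therefore occurs at $n\asymp N^2$ for every $r\ge4$.

**Remark 5.7 (Leaving the Linear Class).** The barriers come from the form of the payment. Suppose the server pays $p_i\min\{x_i,\rho\}$ with $p_i$ slightly above $c_i$. Every client then chooses $x_i\ge\rho$, so $s\ge\rho$. By (C), marginal utility above $\rho$ is negative. The unique equilibrium is $x=\rho\mathbf 1$, which has $V=0$ and uses no samples. In the spirit of [6], a quantity cap achieves what no better algorithm for per-unit prices can.

## 6 Conclusion

We studied one round of per-unit prices for equally weighted clients with a workload bounded away from full participation. Under (C) and a fixed Gaussian kernel on Euclidean space, the best worst-case error has order $1/(N+\sqrt n)$. Improving on a lottery by any constant factor requires order $N^2$ samples per client.

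We have not determined the finite-dimensional rate for $n<N$, or for $n>N^2$ without separation. We have also not optimized the dependence on $\rho$ outside the lottery regime. Prices that are revised after observing participation remain open.

## A Proof for Lemma 3.1

We have $d_i(x)=\|\sum_{j\ne i}x_j(\mu_j-\mu_i)\|^2/X^2$. This is convex in $x_i$, with derivative $-2d_i(x)/X$. Hence $U_i$ is concave in $x_i$ and
$$\frac{\partial U_i}{\partial x_i}=\frac{2\lambda}X\big(d_i(x)-s\theta_i\big),$$
which gives (1).

For existence, let $\Phi(x)=\min_z\sum_i x_i\|\mu_i-z\|^2$, where $z$ ranges over the convex hull of the embeddings. The function $\Phi$ is continuous and concave on $[0,1]^N$. Its gradient at $x\ne0$ is $(d_i(x))_i$.

For $t\in[0,1]$, let $K(t)$ be the set of maximizers of $\Phi(x)-t\sum_i\theta_ix_i$ on the cube. The correspondence $t\mapsto\{s(x):x\in K(t)\}$, with $s(0)=0$, has a closed graph and nonempty interval values in $[0,1]$. Kakutani's theorem gives $t$ and $x\in K(t)$ with $s(x)=t$.

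If the embeddings are not all equal, then $\Phi(\mathbf 1)>0=\Phi(0)$, so $0\notin K(0)$. Thus $x\ne0$, and its optimality conditions are (1). ∎

## B Proof for Lemma 4.1

In Appendices B–D, $O(\cdot)$ hides only absolute constants. We identify measures on the $\ell+2$ points with vectors, and write $|\cdot|$ and $\cdot$ for the Euclidean norm and inner product. Squared kernel norms lie within a factor $1\pm\zeta$ of squared Euclidean norms, and $\zeta\le\delta\le\frac12$.

**Step 1: The location of the model.** Let $z=\frac1N\sum_jw_jP_j$ and $\bar P=\frac1N\sum_jP_j$. Let $\nu$ be the value of $\bar P$ at $\omega=0$. Then $v\cdot P_i^0=0$, $v\cdot\nu=-\beta$ and $|\bar P-\nu|\le\sqrt2\,\delta$. Every profile with $V\le\varepsilon^2$ therefore satisfies
$$|z-\nu|=O(\varepsilon),\qquad v\cdot z=-\beta+O(\varepsilon). \tag{5}$$
For $i\le\ell$, coordinate $i$ of $z$ is $\sigma w_i/N$. Hence every profile satisfies
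$$V\ge\frac{(1-\zeta)\sigma^2}{N^2}\sum_{i\le\ell}(w_i-1)^2. \tag{6}$$

**Step 2: A marginal pair yields an estimator.** We may assume $\varepsilon\le\beta^2/C$, since otherwise $\pi>1$. Let $x$ witness $E_{ij}$. Expanding the squares gives
$$|P_i-z|^2-|P_j-z|^2=-2\delta(\omega_i-\omega_j)\,v\cdot z+2\delta^2(\omega_i^2-\omega_j^2)-\frac{2\sigma^2}N(w_i-w_j).$$
By the hypotheses, each of the last two terms is at most $2\varepsilon\delta$ in absolute value. Passing to kernel norms changes the left side by at most $4\zeta\le4\varepsilon\delta$. By (5),
$$d_i(x)-d_j(x)=2\delta\big[\beta(\omega_i-\omega_j)+O(\varepsilon)\big].$$

Let $\Delta=|P_j^0-\nu|^2$. This number does not depend on $\omega$, and projection on $v$ gives $\Delta\ge\beta^2/2$. By (5), for $C$ large enough,
$$d_j(x)=\Delta+O(\varepsilon)=\Delta\big(1+O(\varepsilon/\beta^2)\big)\ge\Delta/2 .$$

Both clients participate partially, so (1) gives $d_i(x)=s\theta_i$ and $d_j(x)=s\theta_j$. The unknown workload cancels in the ratio, and
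$$W:=\frac{\Delta}{2\delta\beta}\Big(\frac{\theta_i}{\theta_j}-1\Big)=\frac{\Delta}{d_j(x)}\cdot\frac{d_i(x)-d_j(x)}{2\delta\beta}=\omega_i-\omega_j+O(\varepsilon/\beta^2).$$
Set $W=0$ when $\theta_j=0$, so that $W$ is a function of the prices alone. For $C$ large enough, $E_{ij}$ is contained in the event
$$|\omega_i-\omega_j-W|\le C\varepsilon/\beta^2. \tag{7}$$

**Step 3: The estimator rarely succeeds.** Modify the experiment by drawing client $i$'s samples from $P_i^0$. Then $\omega_i$ is uniform on $[-1,1]$ and independent of $(\omega_j,W)$. Event (7) now has probability at most $C\varepsilon/\beta^2$.

For every $\omega$,
$$\mathrm{KL}(P_i\|P_i^0)\le\chi^2(P_i\|P_i^0)\le\frac{4\delta^2}{1-\sigma}.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two experiments differ in total variation by at most $\delta\sqrt{2n/(1-\sigma)}$. Adding the two bounds proves the lemma. ∎

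## C Proof for Theorem 4.2

Choose
$$\ell=2\min\Big\{\Big\lfloor\frac{r-2}2\Big\rfloor,\Big\lfloor\frac N3\Big\rfloor\Big\},\qquad \beta N=\Big\lceil\frac N3\Big\rceil .$$
Then $\ell\ge\min\{r,N\}/3$, $\ell+2\le r$, $\ell+\beta N\le N$ and $\beta\in[\frac13,\frac12]$. For $\varepsilon\le\frac18$, set
$$T=2,\qquad \delta=\frac\varepsilon{N+\sqrt n},\qquad \sigma^2=\frac{\varepsilon N\delta}2\le\frac{\varepsilon^2}2,\qquad\zeta=\varepsilon\delta .$$
Lemma 4.1 applies with $\pi\le(9C+2)\varepsilon$. Take $\varepsilon$ to be a small absolute multiple of $(1-\rho)^2$, so that $\pi\le(1-\rho)^2/2$.

**Separation.** Each $v\cdot P_i$ equals $-1$ or lies in $[-2\delta,2\delta]$, while $v\cdot\bar P$ is within $2\delta$ of $-\beta$. Since $\delta\le\frac1{32}$, these values differ by at least $\frac5{24}$. As $|v|=\sqrt2$ and $\zeta\le\frac12$, we get $\|a_i\|\ge\frac5{48}>\frac1{10}$.

**Error.** A non-marginal client $i\le\ell$ has $w_i=0$, $w_i=1/s$, or $w_i>2$. In each case $|w_i-1|\ge1-s$.

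Split the first $\ell$ clients into $\ell/2$ pairs. By (6), every equilibrium with $V\le\varepsilon^2$ satisfies
$$V\ge\frac{\sigma^2(1-s)^2}{2N^2}\sum_{\text{pairs }\{i,j\}}\mathbf 1\{E_{ij}\text{ fails}\}.$$
The right side is at most $\sigma^2\le\varepsilon^2$, so the inequality also holds when $V>\varepsilon^2$.

Take expectations over $\omega$, the samples and all other randomness. Jensen's inequality gives
$$\mathbb E\big[(1-s)^2\,\mathbf 1\{E_{ij}\text{ fails}\}\big]\ge(1-\rho)^2-\pi\ge\tfrac12(1-\rho)^2 .$$
Therefore
$$\mathbb EV\ge\frac{\sigma^2\ell(1-\rho)^2}{8N^2}=\frac{\varepsilon^2(1-\rho)^2\,\ell}{16N(N+\sqrt n)} .$$
Some value of $\omega$ attains at least this average. ∎

## D Proof for Theorem 4.4

Fix $\beta_0\in(0,\frac12)$ and $\varepsilon\in(0,1)$. Set
$$\beta N=\lceil\beta_0N\rceil,\quad \ell=N-\beta N,\quad \sigma=1-\beta_0,\quad T=\frac2\rho,\quad \delta=\frac T{\varepsilon N},\quad\zeta=\varepsilon\delta .$$
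Lemma 4.1 applies for all large $N$. Since $n=o(N^2)$, we have $\pi\to C\varepsilon/\beta_0^2$.

Let $L(s)=2/\rho-s/\rho^2$ be the tangent to $1/s$ at $\rho$. On $(0,1]$ we have $L(s)\le\min\{1/s,T\}$ and $|L(s)|\le T^2$.

Consider an equilibrium with $V\le\varepsilon^2$, and let $F$ be its set of marginal clients. A client $i\le\ell$ outside $F$ has $w_i=0$, $w_i=1/s$, or $w_i>T$, so $w_i^2\ge L(s)w_i$. A client in $F$ has $L(s)w_i\le T^2$. Thus, for all $i\le\ell$,
$$(w_i-1)^2\ge(L(s)-2)w_i+1-T^2\,\mathbf 1\{i\in F\}. \tag{8}$$

Put $Y=\frac1N\sum_{i\le\ell}w_i$. Directly from the construction, $v\cdot z=-(1-Y)+O(\delta)$. Comparing with (5) gives $Y=1-\beta+O(\varepsilon)$.

Every ordered pair of distinct clients in $F$ witnesses its event $E_{ij}$. Hence
$$|F|\le G:=1+\Big(\sum_{i\ne j}\mathbf 1\{E_{ij}\}\Big)^{1/2},\qquad \mathbb EG\le1+N\sqrt\pi .$$
Summing (8) and using (6), we obtain, for an absolute constant $C'$,
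$$NV\ge(1-\zeta)\sigma^2\Big[(1-\beta)(L(s)-1)-C'T^2\varepsilon-\frac{T^2G}N\Big].$$
The right side is at most $T$. Once $N\varepsilon^2\ge T$, the inequality therefore also holds for equilibria with $V>\varepsilon^2$.

The function $L$ is affine and decreasing, so $\mathbb EL(s)\ge L(\rho)=1/\rho$. Taking expectations gives
$$\liminf_{N\to\infty} N\sup_{\text{instances}}\mathbb EV\ge(1-\beta_0)^2\Big[(1-\beta_0)\frac{1-\rho}\rho-O\Big(\frac{T^2\sqrt\varepsilon}{\beta_0}\Big)\Big].$$
Let $\varepsilon\to0$ and then $\beta_0\to0$. ∎

## E Proofs for Lemma 5.1 and Propositions 5.2 and 5.3

**Lemma 5.1.** Put $u=\mu(x)-\mu_{\mathcal N}$, so that $V=\|u\|^2$ and $\sum_ix_ia_i=Xu$. For $i\in M$,
$$d_i(x)-s\theta_i=(1-t)b_i+(D_i-b_i)-2\langle a_i,u\rangle+V .$$
By (1), the product of this quantity with $x_i-x_i'$ is nonnegative. Sum these products over $M$. Since $x=x'$ outside $M$, the last two terms contribute
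$$-2\Big\langle Xu-\sum_ix_i'a_i,\,u\Big\rangle+(X-X')V=-(X+X')V+2\Big\langle\sum_ix_i'a_i,\,u\Big\rangle .$$
Cauchy–Schwarz gives (2). ∎

**Proposition 5.2.** The chosen clients participate fully, so $s>\rho/4$ and the others stay out. This profile satisfies (1). The variance formula for sampling without replacement gives
$$\mathbb EV=\frac{N-m}{m(N-1)}\cdot\frac1N\sum_iD_i .$$
Inner products of embeddings are nonnegative, so $\|\mu_{\mathcal N}\|^2\ge(1-\tau)/N$. Hence
$$\frac1N\sum_iD_i=1-\tau-\|\mu_{\mathcal N}\|^2\le(1-\tau)\frac{N-1}N ,$$
and the bound follows. ∎

**Estimation bounds.** The errors $\hat\mu_i-\mu_i$ are independent and centered, with $\mathbb E\|\hat\mu_i-\mu_i\|^2\le(1-\|\mu_i\|^2)/n$. Subtracting their average gives
$$\mathbb E\|\hat a_i-a_i\|^2\le\frac1n,\qquad \frac1N\sum_i\mathbb E\|\hat a_i-a_i\|^2\le\frac\tau n. \tag{9}$$
Since $|\hat D_i-D_i|\le2\sqrt2\,\|\hat a_i-a_i\|$, it follows that
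$$\mathbb E|\hat D_i-D_i|\le\frac3{\sqrt n},\qquad \frac1N\sum_i\mathbb E|\hat D_i-D_i|\le3\sqrt{\frac\tau n}. \tag{10}$$

**Proposition 5.3.** We have $\theta_i\le8/\rho$, so the prices are nonnegative. Apply Lemma 5.1 with $M$ the set of all clients, $s_*=\rho/2$ and $b_i=\hat D_i+\kappa$. Take $x'=0$ if $t\ge1$, and $x'=\mathbf 1$ otherwise.

In both cases $\sum_ix_i'a_i=0$, the second term on the left of (2) is nonnegative, and $X+X'\ge s_*N$. With $Z=\frac1N\sum_i|\hat D_i-D_i|$, every equilibrium therefore has
$$V\le(Z+\kappa)/s_* .$$
By (10), the expectation of the right side is at most $18\rho^{-2}\sqrt{\tau_0/n}$.

For the workload, suppose $t\ge1$. Inequality (2) with $x'=0$ gives
$$(s-s_*)N\kappa\le(t-1)\sum_ix_ib_i\le\sum_ix_i(D_i-b_i).$$
If $\kappa=2$, the right side is nonpositive, so $s\le s_*$. Otherwise it is at most $NZ$. Every equilibrium then has $s\le s_*+Z/\kappa$, and the expectation of this bound is at most $\rho$. ∎

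## F Proof for Theorem 5.4

**The rate.** Proposition 5.3 with $\tau_0=1$ gives $R\le18/(\rho^2\sqrt n)$. If $\rho N<1$, this is already $O_\rho(1/(N+\sqrt n))$. Otherwise, Proposition 5.2 with $m=\lfloor\rho N\rfloor\ge\rho N/2$ also gives $R\le2/(\rho N)$, and we take the better bound. The matching lower bound is Theorem 4.2 with $r=N+1$.

**Below the threshold.** If $n/N^2\to0$, Proposition 5.2 and Theorem 4.4 give $NR\to(1-\rho)/\rho$.

**At or above the threshold.** Otherwise, pass to a subsequence with $n\ge\alpha N^2$ for a fixed $\alpha>0$. Fix $\tau_0\in(0,1]$, and split each client's samples into two independent groups of size $n'=\lfloor n/2\rfloor$.

From the first group compute $\hat\tau=1-\frac1N\sum_i\|\hat\mu_i\|^2$. Since $|\hat\tau-\tau|\le\frac2N\sum_i\|\hat\mu_i-\mu_i\|$, we have $\mathbb E(\hat\tau-\tau)^2\le4/n'$. Uniformly over instances,
$$\Pr\big(|\hat\tau-\tau|\ge\tau_0/4\big)=O_{\alpha,\tau_0}(N^{-2}).$$
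If $\hat\tau\le\tau_0/2$, apply Proposition 5.3 to the second group. Otherwise run the lottery with $m=\lfloor\rho N\rfloor-1$.

This rule is admissible for large $N$. If $\tau\le\tau_0$, both branches have expected workload at most $\rho$. If $\tau>\tau_0$, the expected workload is at most $\rho-1/N+O(N^{-2})$.

The first branch has probability $O(N^{-2})$ when $\tau>\tau_0$. The second has probability $O(N^{-2})$ when $\tau\le\tau_0/4$. Since $V\le2$, the two propositions give
$$\limsup NR\le\max\Big\{\Big(1-\frac{\tau_0}4\Big)\frac{1-\rho}\rho,\ \frac{18}{\rho^2}\sqrt{\frac{2\tau_0}\alpha}\Big\}$$
along the subsequence. For small $\tau_0$, this is strictly less than $(1-\rho)/\rho$. ∎

## G Proof for Lemma 5.5

While more than $q$ coordinates are fractional, choose $q+1$ of them and a nontrivial linear dependence among their vectors $f_i$. Move along this dependence, or its negative, until some coordinate reaches 0 or 1. Choose between the two directions with probabilities that make the step have mean zero.

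The process preserves $\sum_iy_if_i$, never moves an integral coordinate, and stops within $N$ steps. Its steps $\xi^{(j)}$ are martingale differences, each supported on at most $q+1$ coordinates. Orthogonality and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_i(y_i'-y_i)z_i\Big\|^2=\sum_j\mathbb E\Big\|\sum_i\xi_i^{(j)}z_i\Big\|^2\le(q+1)\sum_i\|z_i\|^2\sum_j\mathbb E\big(\xi_i^{(j)}\big)^2 .$$
The last sum over $j$ equals $\mathbb E(y_i'-y_i)^2\le1$. ∎

## H Proof for Theorem 5.6

Put $q=r+1$ and $s_0=\rho/2$. All uses of Lemma 5.5 take $f_i=(\hat a_i,1)$. Let $x^-$ be the rounding of $s_0\mathbf 1$, so that
$$\sum_ix_i^-=s_0N,\qquad \sum_ix_i^-\hat a_i=0 .$$

**Proof of (3).** If $q\ge\rho N/4$, then $r=\Omega_\rho(N)$ and the upper bound in Theorem 5.4 suffices. Otherwise, round the fractional coordinates of $x^-$ independently and without bias, obtaining $x\in\{0,1\}^N$. Pay the support of $x$ slightly above cost and the others nothing.

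Since $|X-s_0N|\le q$, we have $\rho/4<s<\rho$. Thus $x$ is the unique equilibrium. Using $\sum_ia_i=\sum_i\hat a_i=0$,
$$X\big(\mu(x)-\mu_{\mathcal N}\big)=\sum_i(x_i-x_i^-)a_i+\sum_i(x_i^--s_0)(a_i-\hat a_i).$$
The first sum has expected squared norm at most $q/2$. For the second, condition on the samples, apply Lemma 5.5, and then use (9). Its expected squared norm is at most $(q+1)N/n$. This proves (3).

**Proof of (4).** Put $h=4q/\eta^2$. If $2h+2q\ge\rho N/4$, then $r=\Omega_{\rho,\eta}(N)$ and Theorem 5.4 again suffices. Assume otherwise, and split the samples into two groups of size $n'=\lfloor n/2\rfloor$.

*Step 1: Two balanced profiles.* Compute $\hat a_i$ and $x^-$ from the first group. Let $x^+$ be the rounding of
$$x^-+\frac{2h}{N-s_0N}(\mathbf 1-x^-)\in[0,1]^N .$$
Then $\sum_ix_i^+=s_0N+2h$ and $\sum_ix_i^+\hat a_i=0$. Define
$$I=\{i:x_i^-=1\},\qquad M=\{i\notin I:x_i^-+x_i^+>0\}.$$
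Both profiles equal 1 on $I$ and 0 outside $I\cup M$. A member of $M$ with $x_i^+<1$ is fractional in $x^-$ or in $x^+$. Therefore
$$\sum_{i\in M}x_i^-\le q,\qquad \sum_{i\in M}(1-x_i^+)\le2q. \tag{11}$$
It follows that
$$s_0N-q\le|I|\le s_0N,\qquad s_0N+2h\le|I|+|M|\le s_0N+2h+2q .$$
In particular, $|I|>\rho N/4$, $|I|+|M|\le\rho N$ and $|M|\le2h+3q$.

*Step 2: Prices.* Pay the clients in $I$ slightly above cost, and those outside $I\cup M$ nothing. For $i\in M$, compute $\hat D_i$ from the second group and set
$$b_i=\max\{\hat D_i,\eta^2\}\in[\eta^2,2],\qquad s_*=s_0+h/N,\qquad \theta_i=b_i/s_* .$$
Every equilibrium equals 1 on $I$ and 0 outside $I\cup M$. Its workload is therefore at most $\rho$. Separation gives $|D_i-b_i|\le|D_i-\hat D_i|$.

*Step 3: Comparison.* Let $x$ be any equilibrium and $t=s/s_*$. If $t\ge1$, then $\sum_Mx_i\ge h$, and (11) gives
$$\sum_{i\in M}(x_i-x_i^-)b_i\ge\eta^2h-2q\ge0 .$$
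If $t<1$, then $\sum_M(1-x_i)\ge h$, and (11) gives
$$\sum_{i\in M}(x_i^+-x_i)b_i\ge\eta^2h-4q=0 .$$
Apply Lemma 5.1 with $x'=x^-$ in the first case and $x'=x^+$ in the second. The second term on the left of (2) is nonnegative, and $X'\ge s_0N$. Also
$$\Big\|\sum_ix_i'a_i\Big\|\le\Psi:=\sum_i\|a_i-\hat a_i\| .$$
Using $2\Psi\sqrt V\le\frac12s_0NV+2\Psi^2/(s_0N)$, we obtain
$$V\le\frac2{s_0N}\sum_{i\in M}|D_i-\hat D_i|+\frac{4\Psi^2}{s_0^2N^2}.$$
The set $M$ is independent of the second group of samples. By (9) and (10),
$$\mathbb E\sup_xV\le\frac{6(2h+3q)}{s_0N\sqrt{n'}}+\frac4{s_0^2n'} .$$
Since $n\ge N^2$ implies $1/n\le1/(N\sqrt n)$, this proves (4).

**The matching rate.** When $r\ge N$, the upper bound is that of Theorem 5.4. When $r<N$, use (3) for $N\le n\le N^2$ and (4) for $n\ge N^2$. The lower bound is Theorem 4.2. ∎
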